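\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE LIMIT THEOREM\\[2pt]
FOR THE GEHAN ESTIMATOR WITH\\[2pt]
PARTIALLY INTERVAL-CENSORED DATA}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
This paper gives an elementary proof of strong consistency and asymptotic normality for the Gehan estimator of Choi, Choi and Bandyopadhyay (2025). The values of the estimating function at $2p$ points, where $p$ is the number of covariates, confine the estimator to a small box. Pointwise limit theorems therefore suffice, and neither empirical process theory nor uniform convergence of convex functions is needed. The original statement omits one necessary hypothesis, that the estimating function has mean zero at the true parameter. We prove that its conclusion holds if and only if this hypothesis does, and we give an example in which all the original conditions hold but the estimator is inconsistent. When the observation scheme is independent of the failure time given the covariates, deleting the comparisons between two censored subjects removes the bias.

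\medskip
\noindent{\it Key words and phrases:} Accelerated failure time, Convexity, Gehan statistic, Interval-censoring, $U$-statistics.
\end{quotation}

\section{Introduction}\label{s:intro}

In studies with scheduled visits, some failure times are recorded exactly and the others are located only between two visits. Such data are called partly interval-censored (PIC). Doubly-censored (DC) data, in which a time is recorded exactly only inside a window, are a special case. The accelerated failure time (AFT) model relates the failure time $T_i$ to a covariate vector $X_i\in\R^p$ by
\begin{equation}\label{aft}
\log T_i=\beta_0'X_i+\varepsilon_i,\quad(i=1,\ldots,n),
\end{equation}
where $\varepsilon_i$ is independent of $X_i$, with unknown distribution function $F_0$ and density $f_0$.

Under right-censoring, the rank estimating function with the weights of Gehan (1965) is monotone (Fygenson and Ritov, 1994), and the estimator can be computed by linear programming (Jin et al., 2003). Choi, Choi and Bandyopadhyay (2025), hereafter CCB, extended this estimator to PIC and DC data. Their main result, Theorem~1, asserts that it is strongly consistent and asymptotically normal. Their argument, as outlined in their Section~3.2, uses a Glivenko--Cantelli theorem for a class of indicator functions, followed by the general theory of $Z$-estimators.

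The simplest alternative known to us is the convexity method of Haberman (1989), Pollard (1991), Niemiro (1992) and Hjort and Pollard (1993). For minimizers of $U$-statistics, see Honor\'e and Powell (1994), Bose (1998) and Brunel (2025). That method expands the criterion to second order, upgrades the expansion to a locally uniform one by the convexity lemma (a stochastic form of Theorem~10.8 of Rockafellar, 1970), and then compares minimizers. Brown (1985) and Ritov (1987) gave related uniformity results for monotone estimating functions. For a scalar parameter there is an older and shorter argument, which only checks the sign of the estimating function (Hodges and Lehmann, 1963; Huber, 1964; see Ferger, 2025, for $U$-statistics).

In this article, we carry the sign argument over to $p$ dimensions. One deterministic inequality, Lemma~\ref{box}, replaces both the convexity lemma and the comparison of minimizers, and it yields consistency as well as normality. The criterion is never expanded, and no preliminary rate of convergence is required. The only limit theorems used are the strong law and the central limit theorem for i.i.d.\ vectors. We borrow three classical devices: the projection of Hoeffding (1948), the variational inequality associated with Minty (1962), and Le~Cam's rounding to a lattice (van der Vaart, 1998, Section~5.7). Once the estimating function is known to have mean zero, the limit law is an instance of the general theory cited above, so what we contribute to it is the proof.

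The statement itself needs a correction. Theorem~1 of CCB is false as printed, because its conditions do not force the estimating function to have mean zero at $\beta_0$. We prove its full conclusion whenever that mean is zero, and we prove inconsistency whenever it is not. Thus we cover every case in which the printed assertion is true. The bias is related to the known problem of unequal censoring in interval-censored two-sample tests (Zhu et al., 2008).

Section~\ref{s:moti} explains the idea. Section~\ref{s:main} states the results, Section~\ref{s:ex} gives the counterexample, and Section~\ref{s:conc} concludes. The proofs are in the Supplementary Material that follows, where Section~S1 contains the whole proof of the main theorem.

\section{Motivation}\label{s:moti}

Take $p=1$, and let $\hat\beta$ minimize a convex function with subgradient $S_n$. If $S_n(b_-)<0<S_n(b_+)$, then $b_-\le\hat\beta\le b_+$. Two values of $S_n$ locate the estimator, whatever $S_n$ does between them.

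For general $p$, a nonzero value $S_n(b)$ places $\hat\beta$ in a half-space whose boundary passes through $b$ and whose outer normal is $S_n(b)$. Suppose that $S_n(b)$ is roughly $A(b-c)$ for an invertible matrix $A$. At $b=c+\delta A^{-1}e$, the normal is then roughly $\delta e$. As $e$ runs through the coordinate vectors and their negatives, we obtain the $2p$ faces of a box around $c$ of size proportional to $\delta$. Tilting the faces slightly does not open the box. Hence the approximation is needed only at these $2p$ points. We will take $\delta$ fixed for consistency, and of order $n^{-1/2}$ for normality.

\section{Main Results}\label{s:main}

\subsection{Rank regression for PIC data}

Let $0=W_0<W_1<\cdots<W_K<W_{K+1}=\infty$, where $W_1,\ldots,W_K$ are the visit times of a subject. If $T$ is observed, put $\Delta=1$ and $\tilde U=\tilde V=T$. Otherwise put $\Delta=0$, and let $\tilde U<T\le\tilde V$ be the consecutive $W_k$ that bracket $T$. The observations $O_i=(\tilde U_i,\tilde V_i,\Delta_i,X_i)$ are i.i.d. Define
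\[
u_i(\beta)=\log\tilde U_i-\beta'X_i\in[-\infty,\infty),\qquad
v_i(\beta)=\log\tilde V_i-\beta'X_i\in(-\infty,\infty],
\]
and write $u_i,v_i$ for the values at $\beta_0$. With $x_+=\max(x,0)$ and
$g_{ij}(\beta)=(X_i-X_j)I\{v_i(\beta)\le u_j(\beta)\}$, let
\[
L_n(\beta)=\frac1{n(n-1)}\sum_{i\ne j}\{u_j(\beta)-v_i(\beta)\}_+,\qquad
S_n(\beta)=\frac1{n(n-1)}\sum_{i\ne j}g_{ij}(\beta).
\]
These are the objective and estimating functions of CCB, divided by $n-1$. Their factors $\eta_{2i}\eta_{1j}$ are not needed here, since a term with $v_i=\infty$ or $u_j=-\infty$ is zero. The Gehan estimator $\hat\beta$ is any measurable minimizer of $L_n$ over the parameter set $\B$.

The inequality $y_+\ge x_++I(x\ge0)(y-x)$, applied to each pair with finite endpoints, gives $L_n(\hat\beta)\ge L_n(b)+S_n(b)'(\hat\beta-b)$. Therefore
\begin{equation}\label{key}
S_n(b)'(\hat\beta-b)\le0\qquad\text{for every }b\in\B.
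\end{equation}
This is the only property of $\hat\beta$ that we use.

\subsection{Asymptotic properties}

The conditions of CCB may be summarized as follows.
\begin{description}
\item[(C1)] $\B$ is compact, $\beta_0$ is an interior point of $\B$, and $X$ is bounded.
\item[(C2)] $F_0$ is bounded away from zero, and $f_0$ has a continuous derivative that is bounded away from zero on the support.
\item[(C3)] The law of $\Delta$ depends on the observed data alone, and $P(\Delta=1\mid X)>c_0$ almost surely for a constant $c_0>0$.
\item[(C4)] Given $\Delta=0$, the visit times have a joint density, with respect to some dominating measure, that is differentiable on its support. Consecutive visits are separated by more than a constant $\tau_0>0$.
\end{description}
A continuous distribution function cannot stay away from zero on its whole support. The first clause of (C2) must therefore refer to the density, or to the range of the visit times. Our counterexample meets both readings, and our positive results use neither.

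The mean, slope and influence function of $S_n$ are
\[
s(\beta)=Eg_{12}(\beta),\qquad
A=\frac{\partial s}{\partial\beta'}(\beta_0),\qquad
\psi_i(\beta)=E\{g_{ij}(\beta)+g_{ji}(\beta)\mid O_i\}-2s(\beta)\quad(j\ne i).
\]
Put $\Omega=E\{\psi_1(\beta_0)\psi_1(\beta_0)'\}$. Theorem~1 of CCB asserts that, under (C1)--(C4), $\hat\beta\to\beta_0$ almost surely and $n^{1/2}(\hat\beta-\beta_0)$ is asymptotically $N(0,\Gamma)$, where $\Gamma=A^{-1}\Omega(A^{-1})'$. This statement presupposes that the slope $A$ exists and is invertible, as their Section~3.3 says explicitly, and we do the same.

\begin{theorem}\label{main}
Assume (C1), and let $s$ be differentiable at $\beta_0$ with invertible derivative $A$.
\begin{enumerate}
\item[(a)] If $s(\beta_0)=0$, then $\hat\beta\to\beta_0$ almost surely, and
\[
n^{1/2}(\hat\beta-\beta_0)=-A^{-1}n^{-1/2}\sum_{i=1}^n\psi_i(\beta_0)+o_p(1)
\ \xrightarrow{d}\ N\{0,A^{-1}\Omega(A^{-1})'\}.
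\]
\item[(b)] If $s(\beta_0)\ne0$, then $\liminf_n\|\hat\beta-\beta_0\|>0$ almost surely.
\end{enumerate}
\end{theorem}

Theorem~\ref{main} applies to PIC and DC data alike. Its proof uses neither (C2)--(C4) nor model~\eqref{aft}. In particular, part~(a) holds with $\beta_0$ replaced by any zero of $s$ in the interior of $\B$ at which the slope is invertible.

\subsection{Slope and mean of the estimating function}

The next two propositions check the hypotheses of Theorem~\ref{main} in terms of the design. They play no part in its proof. We use the following conditions.
\begin{description}
\item[(D1)] $f_0$ is bounded and $K$ is fixed. Given $X$ and $\Delta=0$, each $\log W_k$, $1\le k\le K$, has a Lebesgue density bounded by a constant.
\item[(D2)] $(\Delta,W_1,\ldots,W_K)$ is independent of $T$ given $X$.
\end{description}
Condition (D1) takes the place of the smoothness requirements in (C2) and (C4). Let $\pi(x,t)=P(\Delta=1\mid X=x,\varepsilon=t)$, and let $\succeq$ denote the positive semidefinite order.

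\begin{proposition}\label{slope}
Under (C1) and (D1), $s$ is differentiable and
\[
A\succeq E\Big\{(X_1-X_2)(X_1-X_2)'\int\pi(X_1,t)\pi(X_2,t)f_0(t)^2\,dt\Big\}.
\]
If (C3) and (D2) also hold, then $A\succeq2c_0^2\big(\int f_0^2\big)\Var(X)$.
\end{proposition}

\begin{proposition}\label{mean}
Assume (C1).
\begin{enumerate}
\item[(a)] Under (D2), $E\{(\Delta_1\vee\Delta_2)g_{12}(\beta_0)\}=0$. Consequently,
\begin{equation}\label{bias}
s(\beta_0)=E\{(1-\Delta_1)(1-\Delta_2)(X_1-X_2)I(v_1\le u_2)\}.
\end{equation}
\item[(b)] For DC data, let $T_i$ be observed exactly when $\lambda_i<\varepsilon_i\le\mu_i$, where the censoring limits $-\infty\le\lambda_i<\mu_i\le\infty$ are on the residual scale and $(X_i,\lambda_i,\mu_i)$ is independent of $\varepsilon_i$. If $\lambda_1\le\mu_2$ almost surely, then $s(\beta_0)=0$.
\end{enumerate}
\end{proposition}

Part~(b) includes pure right-censoring and pure left-censoring. It is also immediate that $s(\beta_0)=0$ whenever $(u_1,v_1)$ is independent of $X_1$.

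\subsection{Extension to a corrected estimator}

By \eqref{bias}, any bias under (D2) comes from pairs of censored subjects. Let $\hat\beta^\circ$ minimize over $\B$ the convex function
\[
\sum_{i\ne j}(\Delta_i\vee\Delta_j)\{u_j(\beta)-v_i(\beta)\}_+,
\]
which omits those pairs but still compares each censored subject with each exact one. Define $A^\circ$ and $\Omega^\circ$ as before, with $(\Delta_i\vee\Delta_j)g_{ij}$ in place of $g_{ij}$.

\begin{theorem}\label{fix}
Assume (C1), (C3), (D1) and (D2), and let $\Var(X)$ be nonsingular. Then $A^\circ$ exists and is positive definite, $\hat\beta^\circ\to\beta_0$ almost surely, and
\[
n^{1/2}(\hat\beta^\circ-\beta_0)\xrightarrow{d}N\{0,(A^\circ)^{-1}\Omega^\circ(A^\circ)^{-1}\}.
\]
\end{theorem}

\section{Application: A Counterexample}\label{s:ex}

Let $p=1$, $\beta_0=\log2$ and $\B=[-10,10]$, and fix any $K\ge1$. Let $X$ and $\Delta$ be Bernoulli$(1/2)$, and let $e^{\varepsilon}$ be uniform on $[1,5]$. Let $W_1<\cdots<W_K$ be uniform on $K$ disjoint closed subintervals of $[3,4]$. Take all these variables to be independent.

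Conditions (C1), (C3), (C4), (D1) and (D2) clearly hold. For (C2), we have $f_0(t)=f_0'(t)=e^t/4\ge1/4$ on the support $[0,\log5]$. The residual visit times $\log W_k-\beta_0X$ lie in $[\log(3/2),\log2]$ when $X=1$, and in $[\log3,\log4]$ when $X=0$, so $1/8\le F_0\le3/4$ at all of them. By Proposition~\ref{slope}, $A$ exists and is positive.

Now consider two censored subjects. If $(X_1,X_2)=(0,1)$, then $v_1\ge\log3>\log2\ge u_2$, so the integrand in \eqref{bias} is never negative. If $(X_1,X_2)=(1,0)$, $e^{\varepsilon_1}<3/2$ and $e^{\varepsilon_2}>4$, then $v_1\le\log2<\log3\le u_2$, and the integrand equals one. Hence
\[
s(\beta_0)\ge\frac14\cdot\frac14\cdot\frac18\cdot\frac14>0.
\]
By Theorem~\ref{main}(b), $\hat\beta$ is inconsistent, although the visits and the censoring indicator are independent of $(T,X)$. The same argument works with normal errors, because the two events for $\varepsilon_1$ and $\varepsilon_2$ still have positive probability.

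\section{Conclusions}\label{s:conc}

The limit theory of the Gehan estimator follows from inequality \eqref{key} at $2p$ points. With an invertible slope, the conclusion of Theorem~1 of CCB holds exactly when $s(\beta_0)=0$. This equation is automatic under independent right-censoring, but it has to be checked under interval-censoring.

We have not treated the iterated log-rank estimators or the clustered data of CCB. The corrected estimator relies on (D2), which excludes DC data, and we have not studied how much efficiency it loses by omitting pairs.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S1\quad Proof of Theorem~\ref{main}}

Write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the $\ell_1$ norm, so that $|x'y|\le\|x\|_1\|y\|$. Let $\mathcal E$ consist of the $p$ coordinate vectors and their negatives.

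\begin{lemma}\label{box}
Let $c\in\R^p$ and $\delta,\rho>0$. Suppose that for each $e\in\mathcal E$ there is a point $b\in\B$ with $\|b-c\|\le\rho$ and $\|S_n(b)-\delta e\|_1\le\delta/2$. Then $\|\hat\beta-c\|\le3\rho$.
\end{lemma}

\begin{proof}
Put $d=\|\hat\beta-c\|$, choose $e\in\mathcal E$ with $e'(\hat\beta-c)=d$, and take the corresponding $b$. By \eqref{key},
\[
0\ge S_n(b)'(\hat\beta-b)\ge\delta e'(\hat\beta-b)-\tfrac\delta2\|\hat\beta-b\|
\ge\delta(d-\rho)-\tfrac\delta2(d+\rho)=\tfrac\delta2(d-3\rho).\qedhere
\]
\end{proof}

Let $\xi_n=n^{-1/2}\sum_i\psi_i(\beta_0)$. The summands are bounded and i.i.d.\ with mean zero, so $\xi_n\to N(0,\Omega)$ in distribution.

\begin{lemma}\label{point}
(i) For each fixed $b$, $S_n(b)\to s(b)$ almost surely.
(ii) If $s(\beta_0)=0$, then for each fixed $z\in\R^p$,
\[
R_n(z):=n^{1/2}S_n(\beta_0+n^{-1/2}A^{-1}z)-\xi_n-z\to0\quad\text{in probability}.
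\]
\end{lemma}

\begin{proof}
Let $r_n$ be the average over $i\ne j$ of $r_{ij}=g_{ij}-E(g_{ij}\mid O_i)-E(g_{ij}\mid O_j)+s$. Then
\begin{equation}\label{hoef}
S_n(b)=s(b)+n^{-1}\sum_i\psi_i(b)+r_n(b).
\end{equation}
Each $r_{ij}$ is bounded, and has mean zero given $O_i$ and also given $O_j$. Thus $r_{ij}$ and $r_{kl}$ are uncorrelated unless $\{i,j\}=\{k,l\}$, and $E\|r_n(b)\|^2\le Cn^{-2}$ with $C$ independent of $b$. This bound is summable, so $r_n(b)\to0$ almost surely, and the strong law gives (i).

For (ii), the definition of $g_{12}$ gives, for $e\in\mathcal E$ and $t>0$,
\begin{equation}\label{ties}
e'\{g_{12}(\beta_0+te)-g_{12}(\beta_0-te)\}\ge|e'(X_1-X_2)|\,I(v_1=u_2).
\end{equation}
Take expectations and let $t\to0$. Since $s$ is continuous at $\beta_0$, we get $P(v_1=u_2,\,X_1\ne X_2)=0$. Hence $g_{12}$ is almost surely continuous at $\beta_0$. Bounded convergence and Jensen's inequality then give $E\|\psi_1(b)-\psi_1(\beta_0)\|^2\to0$ as $b\to\beta_0$. By \eqref{hoef} at $b_n=\beta_0+n^{-1/2}A^{-1}z$,
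\[
R_n(z)=\{n^{1/2}s(b_n)-z\}+n^{-1/2}\sum_i\{\psi_i(b_n)-\psi_i(\beta_0)\}+n^{1/2}r_n(b_n).
\]
The first term tends to zero by the definition of $A$, and the other two tend to zero in mean square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\kappa$ be the operator norm of $A^{-1}$ with respect to $\|\cdot\|$.

\smallskip\noindent\emph{(a) Consistency.}
Fix $\delta>0$ so small that each of the $2p$ points $b=\beta_0+\delta A^{-1}e$, $e\in\mathcal E$, lies in $\B$ and satisfies $\|s(b)-\delta e\|_1<\delta/2$. Every small $\delta$ will do, because $s(b)=\delta e+o(\delta)$. By Lemma~\ref{point}(i), almost surely the same inequalities hold for $S_n$ for all large $n$. Lemma~\ref{box} with $c=\beta_0$ gives $\limsup_n\|\hat\beta-\beta_0\|\le3\kappa\delta$ almost surely. Now let $\delta\to0$ along a sequence.

\smallskip\noindent\emph{(a) Normality.}
Fix $\delta>0$. Obtain $\bar\xi_n$ by rounding each coordinate of $\xi_n$ down to a multiple of $\delta/(4p)$, so that $\|\xi_n-\bar\xi_n\|_1\le\delta/4$. For $e\in\mathcal E$, put
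\[
z_n=\delta e-\bar\xi_n,\qquad b=\beta_0+n^{-1/2}A^{-1}z_n,\qquad c=\beta_0-n^{-1/2}A^{-1}\xi_n.
\]
The sequence $z_n$ is bounded in probability and lies in a fixed translate of a lattice. So, for each $\gamma>0$, there is a finite set that contains $z_n$ with probability at least $1-\gamma$ for every $n$. Applying Lemma~\ref{point}(ii) at each point of that set shows that $R_n(z_n)\to0$ in probability. Hence, with probability tending to one, for all $e\in\mathcal E$ we have $b\in\B$ and
\begin{align*}
\|n^{1/2}S_n(b)-\delta e\|_1&=\|\xi_n-\bar\xi_n+R_n(z_n)\|_1\le\delta/2,\\
n^{1/2}\|b-c\|&=\|A^{-1}(\delta e+\xi_n-\bar\xi_n)\|\le2\kappa\delta.
\end{align*}
On this event, Lemma~\ref{box} applies with $n^{-1/2}\delta$ in place of $\delta$ and with $\rho=2\kappa\delta n^{-1/2}$. It gives
\[
\|n^{1/2}(\hat\beta-\beta_0)+A^{-1}\xi_n\|=n^{1/2}\|\hat\beta-c\|\le6\kappa\delta.
\]
Since $\delta$ is arbitrary, $n^{1/2}(\hat\beta-\beta_0)=-A^{-1}\xi_n+o_p(1)$, which proves (a).

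\smallskip\noindent\emph{(b)}
Take $b=\beta_0-t\,s(\beta_0)$ with $t>0$ so small that $b\in\B$ and $s(b)'(\beta_0-b)=t\,s(b)'s(\beta_0)>0$. By \eqref{key},
\[
S_n(b)'(\beta_0-b)\le S_n(b)'(\beta_0-\hat\beta)\le\|S_n(b)\|_1\|\hat\beta-\beta_0\|.
\]
By Lemma~\ref{point}(i), $\liminf_n\|\hat\beta-\beta_0\|\ge s(b)'(\beta_0-b)/\|s(b)\|_1>0$ almost surely.
\end{proof}

\subsection*{S2\quad Proofs of the remaining results}

\begin{proof}[Proof of Proposition~\ref{slope}]
Given $X_i=x$, let $f^u_{x,d}$ and $f^v_{x,d}$ be the subdensities on $\R$ of $u_i$ and $v_i$ on the event $\Delta_i=d$. For $d=1$, both equal $\pi(x,\cdot)f_0$. For $d=0$, a finite $u_i$ or $v_i$ is one of the $K$ residual visit times. By (D1), all these subdensities therefore exist and are bounded by one constant. Given $(X_1,X_2)$, the variable $v_1-u_2\in(-\infty,\infty]$ has on $\R$ the subdensity
\begin{equation}\label{conv}
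q(y)=\sum_{d_1,d_2\in\{0,1\}}\int f^v_{X_1,d_1}(t+y)\,f^u_{X_2,d_2}(t)\,dt.
\end{equation}
Each term is bounded by the same constant, and is continuous in $y$ because translation is continuous in $L^1$. Since
\[
s(\beta)=E\Big\{(X_1-X_2)\int_{-\infty}^{(\beta-\beta_0)'(X_1-X_2)}q(y)\,dy\Big\},
\]
dominated convergence shows that $s$ is differentiable, with $A=E\{(X_1-X_2)(X_1-X_2)'q(0)\}$. Keeping only the term $d_1=d_2=1$ gives the first bound. Under (C3) and (D2) we have $\pi\ge c_0$, which gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{mean}]
(a) Let $J=I(v_1\le u_2)-I(v_2\le u_1)$. Exchanging the two subjects gives
\[
2E\{(\Delta_1\vee\Delta_2)g_{12}(\beta_0)\}=E\{(\Delta_1\vee\Delta_2)(X_1-X_2)J\}.
\]
Let $\mathcal G$ be generated by the covariates, censoring indicators and visit times of both subjects. By (D2), the errors are independent of $\mathcal G$. By symmetry, it is enough to show that $E(J\mid\mathcal G)=0$ when $\Delta_1=1$. In that case $u_1=v_1=\varepsilon_1$, so
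\[
E(J\mid\mathcal G)=E\{F_0(u_2)+F_0(v_2)\mid\mathcal G\}-1.
\]
This is the mean of the Wilcoxon score of Peto and Peto (1972), up to sign. If $\Delta_2=1$, it equals $2EF_0(\varepsilon_2)-1=0$. If $\Delta_2=0$, put $t_k=F_0(\log W_k-\beta_0'X_2)$, where the $W_k$ belong to subject~2. Then $t_0=0$, $t_{K+1}=1$, and the mean equals
\[
\sum_{k=0}^K(t_{k+1}-t_k)(t_{k+1}+t_k)-1=0.
\]

(b) We use pairwise symmetry, as in Honor\'e and Powell (1994). Here $v_1=\varepsilon_1\vee\lambda_1$ if $\varepsilon_1\le\mu_1$, and $v_1=\infty$ otherwise. Similarly, $u_2=\varepsilon_2\wedge\mu_2$ if $\varepsilon_2>\lambda_2$, and $u_2=-\infty$ otherwise. Since $\lambda_1\le\mu_2$, up to a null set
\[
\{v_1\le u_2\}=\{\varepsilon_1\le\varepsilon_2,\ \varepsilon_1\le\mu_1\wedge\mu_2,\ \varepsilon_2\ge\lambda_1\vee\lambda_2\}.
\]
Given $(X_i,\lambda_i,\mu_i)$, $i=1,2$, the probability of this event is symmetric in the two subjects. As $X_1-X_2$ is antisymmetric, $s(\beta_0)=0$.
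\end{proof}

\begin{proof}[Proof of Theorem~\ref{fix}]
The factor $\Delta_i\vee\Delta_j$ is bounded, nonnegative and free of $\beta$. Inserting it preserves \eqref{key} and \eqref{hoef}, and multiplies both sides of \eqref{ties}. The proof in Section~S1 therefore applies to $\hat\beta^\circ$. The new estimating function has mean zero at $\beta_0$ by Proposition~\ref{mean}(a). Its slope is obtained by deleting the term $d_1=d_2=0$ from \eqref{conv}. Hence $A^\circ$ exists, is symmetric, and satisfies $A^\circ\succeq2c_0^2(\int f_0^2)\Var(X)$, so it is positive definite.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Bose, A. (1998). Bahadur representation of $M_m$ estimates. \emph{Ann. Statist.} 26, 771--777.

Brown, B. M. (1985). Multiparameter linearization theorems. \emph{J. Roy. Statist. Soc. B} 47, 323--331.

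Brunel, V.-E. (2025). Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612.

Choi, T., S. Choi and D. Bandyopadhyay (2025). Rank-based inference for the accelerated failure time model with partially interval-censored data. \emph{Statistica Sinica}, doi:10.5705/ss.202024.0003; arXiv:2503.11268.

Ferger, D. (2025). Minimizers of convex U-processes and their domains of attraction. \emph{Theory Stoch. Process.} 29(2), 1--29.

Fygenson, M. and Y. Ritov (1994). Monotone estimating equations for censored data. \emph{Ann. Statist.} 22, 732--746.

Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. \emph{Biometrika} 52, 203--223.

Haberman, S. J. (1989). Concavity and estimation. \emph{Ann. Statist.} 17, 1631--1661.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

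Hodges, J. L. and E. L. Lehmann (1963). Estimates of location based on rank tests. \emph{Ann. Math. Statist.} 34, 598--611.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Honor\'e, B. E. and J. L. Powell (1994). Pairwise difference estimators of censored and truncated regression models. \emph{J. Econometrics} 64, 241--278.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

Jin, Z., D. Y. Lin, L. J. Wei and Z. Ying (2003). Rank-based inference for the accelerated failure time model. \emph{Biometrika} 90, 341--353.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 341--346.

Niemiro, W. (1992). Asymptotics for $M$-estimators defined by convex minimization. \emph{Ann. Statist.} 20, 1514--1533.

Peto, R. and J. Peto (1972). Asymptotically efficient rank invariant test procedures. \emph{J. Roy. Statist. Soc. A} 135, 185--207.

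Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

Ritov, Y. (1987). Tightness of monotone random fields. \emph{J. Roy. Statist. Soc. B} 49, 331--333.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zhu, C., K. C. Yuen, J. Sun and X. Zhao (2008). A nonparametric test for interval-censored failure time data with unequal censoring. \emph{Comm. Statist. Theory Methods} 37, 1895--1904.

\endgroup
\end{document}
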